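# Everywhere consistent Bayesian inference for discrete lifetimes, with or without censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Let lifetimes be integer valued, and let the prior give positive probability to every finite sample. We prove that a posterior which is consistent at every distribution converges exponentially fast at every distribution. At a distribution of full support, the exponents for finitely many coordinates are Kullback–Leibler numbers and do not depend on the prior. We then find when consistency at every distribution carries over to right censored data. Provided each possible lifetime has some chance of being observed, it carries over for all priors if and only if the true lifetime or the finite censoring times are bounded.

## 1 Introduction

Freedman (1963) showed that a posterior on the distributions on the integers can be inconsistent although the truth lies in the support of the prior. He also introduced tail-free priors, whose posteriors are consistent at every distribution. We call any prior with this property *everywhere consistent*. The property is delicate. In the sense of category most pairs of prior and truth are inconsistent (Freedman 1965), and adding one point mass to a tail-free prior can destroy consistency (Freedman and Diaconis 1983). Nor can the property be derived from the Kullback–Leibler condition of Schwartz (1965). That condition at $F$ makes the divergence between $F$ and the prior mean finite, and for every prior this fails at some $F$.

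Schwartz's condition gives convergence at an exponential rate. Barron (1988) and Xing and Ranneby (2008) characterize exponential convergence under it. Choi and Ramamoorthi (2008) give an example, in density estimation, of consistency without an exponential rate. Exact exponents were found by Ganesh and O'Connell for finite sample spaces (1999) and for Dirichlet priors (2000). Their "inverse Sanov theorem" is the closest earlier result to ours.

In section 2 we show that, on the integers, everywhere consistency alone forces the inverse Sanov theorem for any finite set of coordinates in the support of the truth. It also forces exponential convergence in total variation. Thus a prior is either exponentially consistent everywhere, or else there is a truth with a neighbourhood whose posterior mass is exponentially small infinitely often. One consequence is a converse of sorts to Freedman's theorem: everywhere consistent priors are tail-free on the exponential scale. We also prove an alternative of the same kind for an arbitrary prior at almost every truth, in the sense of a Dirichlet measure.

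Ghosh and Ramamoorthi (1995) studied consistency with and without right censoring. Their two theorems on censored data, one for Dirichlet priors and one under Schwartz's condition, assume bounded supports. They expected this assumption to be unnecessary for Dirichlet priors, as Ghosh, Ramamoorthi and Srikanth (1999) confirmed. Other classes of priors were treated by Kim and Lee (2001) and De Blasi, Peccati and Prünster (2009). These arguments use either the form of the prior or a Kullback–Leibler condition.

We ask whether everywhere consistency without censoring is enough by itself, assuming that each possible lifetime can be observed exactly. In section 3 we show that it is enough for a class of censoring schemes which includes left censoring and bounded right censoring. In section 4 we show that for right censoring boundedness is precisely what is needed. If the lifetime and the finite censoring times are both unbounded, for instance geometric, then some everywhere consistent prior is inconsistent.

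The theorems concern discrete or grouped lifetimes only. Remark 2 shows that consistency at every continuous distribution does not force an exponential rate.

## 2 Arbitrary priors without censoring

Let $\mathbb N=\{1,2,\dots\}$. For distributions $P,F$ on $\mathbb N$ write $\|P-F\|=\sup_A|P(A)-F(A)|$ and $I(F\|P)=\sum_xF\{x\}\log(F\{x\}/P\{x\})$. For every finite set $H$,

$$\|P-F\|\le\sum_{x\in H}(F\{x\}-P\{x\})^++F(H^c).\tag{1}$$

Throughout, $\Pi$ is a prior for $P$ under which each finite sample has positive marginal probability. Let $X_1,X_2,\dots$ be i.i.d. $F$, and let $\Pi_n$ be the posterior given the first $n$ of them. We say that $\Pi$ is

- *consistent* at $F$ if $\Pi_n(\|P-F\|\ge\epsilon)\to0$ a.s. for every $\epsilon>0$;
- *exponentially consistent* at $F$ if $\limsup n^{-1}\log\Pi_n(\|P-F\|\ge\epsilon)<0$ a.s. for every $\epsilon>0$;
- *exponentially inconsistent* at $F$ if $\liminf n^{-1}\log\Pi_n(\|P-F\|<\epsilon)<0$ a.s. for some $\epsilon>0$.

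By the Hewitt–Savage law these limits are a.s. constant. So if $\Pi$ is not exponentially inconsistent at $F$, every neighbourhood of $F$ has posterior mass $e^{-o(n)}$ a.s.

For a finite nonempty $H$, let $\theta(P)$ be the probability vector with coordinates $\theta_x=P\{x\}$, $x\in H$, and $\theta_*=P(H^c)$.

**Theorem 1** *The following are equivalent.*

*(a) There is no $F$ at which $\Pi$ is exponentially inconsistent.*

*(b) $\Pi$ is everywhere consistent.*

*(c) For every $F$ and $\epsilon>0$, $\limsup n^{-1}\log\Pi_n(\|P-F\|\ge\epsilon)\le-2\epsilon^2$ a.s.*

*Suppose they hold. Let $H$ be a finite nonempty subset of the support of $F$ with $F(H)<1$. Then a.s., for all open sets $U$ and closed sets $B$ in the simplex,*

$$\begin{aligned}\liminf n^{-1}\log\Pi_n(\theta(P)\in U)&\ge-\inf_{\theta\in U}I(\theta(F)\|\theta),\\ \limsup n^{-1}\log\Pi_n(\theta(P)\in B)&\le-\inf_{\theta\in B}I(\theta(F)\|\theta).\end{aligned}\tag{2}$$

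The proof compares truths which share their conditional distribution outside $H$. Samples from all of them can be built from the same observations outside $H$, so the part of the likelihood that we cannot control is common to all. The passage from moments to (2) follows the Gärtner–Ellis argument (Dembo and Zeitouni 1998, section 2.3).

Fix $H$ and a distribution $\eta$ on $H^c$. For $a\in(0,\infty)^H$ put $|a|=\sum a_x$ and

$$F_a=\frac{\sum_{x\in H}a_x\delta_x+\eta}{1+|a|},\qquad\theta^a=\theta(F_a).$$

For any real vector $a$ put $\ell_a(\theta)=\sum_{x\in H}a_x\log\theta_x$. Let $Y=(Y_1,Y_2,\dots)$ be i.i.d. $\eta$, and let $\nu_k$ be the posterior law of $\theta(P)$ given the sample $Y_1,\dots,Y_k$. Define

$$Z_k(a)=\int e^{k\ell_a}\,d\nu_k,\qquad d\nu_k^a=e^{k\ell_a}\,d\nu_k/Z_k(a).$$

Note that $Z_k$ is positive and nonincreasing in each coordinate.

A sample from $F_a$ is obtained by interleaving $Y$ with points of $H$ according to an independent i.i.d. pattern. Suppose its first $n$ terms consist of $Y_1,\dots,Y_k$ and $ka'_x$ copies of each $x\in H$. Then the posterior law of $\theta(P)$ is $\nu_k^{a'}$, and a.s. $a'\to a$ and $n/k\to1+|a|$.

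**Lemma 1** *Suppose $\Pi$ is not exponentially inconsistent at $F_b$. For almost every $Y$ there is a sequence $b_k\to b$ such that*

$$k^{-1}\log\nu_k^{b_k}(U)\to0\quad\text{for every neighbourhood }U\text{ of }\theta^b,\tag{3}$$

*and, for every $a\in(0,\infty)^H$,*

$$\liminf_{k\to\infty,\ a'\to a}k^{-1}\log\frac{Z_k(a')}{Z_k(b_k)}\ge\ell_{a-b}(\theta^b).\tag{4}$$

**Proof.** Look at a sample from $F_b$ at the time when $Y_k$ appears. By Fubini's theorem, for almost every $Y$ some interleaving pattern gives $b_k\to b$ and (3). On the set where $\theta_x>0$ for all $x\in H$,

$$d\nu_k^{a'}=\frac{Z_k(b_k)}{Z_k(a')}\,e^{k\ell_{a'-b_k}}\,d\nu_k^{b_k}.\tag{5}$$

Integrate (5) over a small neighbourhood of $\theta^b$. The left side is at most 1, so (3) gives (4) as the neighbourhood shrinks. ∎

**Proof of Theorem 1.** Clearly (c) implies (b), and (b) implies (a). Assume (a). We first prove (2).

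Take $\eta=F(\cdot\mid H^c)$, so that $F=F_a$ for some $a$. Fix a $Y$ for which Lemma 1 holds at all rational $b$. Put

$$\Phi(b)=\sum_{x\in H}b_x\log b_x-(1+|b|)\log(1+|b|)=\ell_b(\theta^b)+\log\theta^b_*.$$

Then $\partial\Phi/\partial b_x=\log\theta_x^b$.

Given rational $b$ and $b'$, cut the segment between them into equal pieces and apply (4) to consecutive points, in both directions. This bounds the lower and upper limits of $k^{-1}\log[Z_k(b'_k)/Z_k(b_k)]$ by two Riemann sums for $\Phi(b')-\Phi(b)$. Hence the limit exists and has that value. Since $Z_k$ is monotone and $\Phi$ is continuous, squeezing $a$ between rational points gives

$$k^{-1}\log\frac{Z_k(a')}{Z_k(b_k)}\to\Phi(a)-\Phi(b)\qquad(k\to\infty,\ a'\to a).\tag{6}$$

Since $n/k\to1+|a|$, we must prove the bounds (2) for $\nu_k^{a'}$, with $k$ in place of $n$ and with the rate

$$J(\theta)=(1+|a|)I(\theta^a\|\theta)=\Phi(a)-\ell_a(\theta)-\log\theta_*.$$

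Near a point $\theta$ with $\theta_x>0$ for all $x\in H$, the density in (5) has by (6) an exponent arbitrarily close to

$$\ell_{a-b}(\theta)+\Phi(b)-\Phi(a).\tag{7}$$

At $\theta=\theta^b$ this equals $-J(\theta^b)$. By (3), each neighbourhood of $\theta^b$ therefore has lower exponent at least $-J(\theta^b)$. The points $\theta^b$ with $b$ rational are dense, and $J$ is continuous inside the simplex and infinite on its boundary. This proves the lower bound.

For the upper bound, compactness reduces the problem to small neighbourhoods of a single $\theta$. Suppose first that $\theta_x>0$ for all $x\in H$. Then (5) bounds the upper exponent, as the neighbourhood shrinks, by (7). This holds for all rational $b$, and so by continuity for all $b$.

- If $\theta_*>0$, the choice $b_x=\theta_x/\theta_*$ makes (7) equal to $-J(\theta)$.
- If $\theta_*=0$, take $b_x=t\theta_x$. Then $\Phi(b)-\ell_b(\theta)=t\log t-(1+t)\log(1+t)$, which tends to $-\infty$ as $t\to\infty$.

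If instead $\theta_x=0$ for some $x\in H$, use a rational $b$ smaller than $a$ in every coordinate. The exponent of the density in (5) then tends to $-\infty$ near $\theta$. This proves (2).

Now we prove (c). If $F$ has infinite support, choose $H$ with $F(H^c)<\delta$. By (1), $\|P-F\|\ge\epsilon$ implies $\|\theta(P)-\theta(F)\|\ge\epsilon-\delta$. Apply (2) and Pinsker's inequality, and let $\delta\to0$.

If $F$ has finite support, let $V$ be the set of $P'$ with $P'\{x\}>(1-\delta)F\{x\}$ on that support. By (a), $\Pi(V)>0$. Let $F_n$ be the empirical distribution. For $P'\in V$ and any $P$,

$$\frac1n\sum_{i\le n}\log\frac{P\{X_i\}}{P'\{X_i\}}\le-I(F_n\|P)+I(F_n\|F)-\log(1-\delta).\tag{8}$$

Here $I(F_n\|F)\to0$ a.s. and $I(F_n\|P)\ge2\|F_n-P\|^2$. Bayes' formula gives (c) on letting $\delta\to0$. ∎

**Remark 1** Let $L_n(U)$ be the prior integral of $\prod_{i\le n,\,X_i\notin H}P(\{X_i\}\mid H^c)$ over $\{\theta(P)\in U\}$. If $\theta(P)$ and $P(\cdot\mid H^c)$ are independent under the prior, as in Freedman's construction, then $L_n(U)/L_n(U')$ is free of the data. Now let $\Pi$ be any everywhere consistent prior, with $F$ and $H$ as in (2). Let $U,U'$ be nonempty open sets with closures inside the simplex. Up to a common factor, $L_n(U)$ is the posterior integral of $\exp\{nI(\theta(F)\|\theta)+o(n)\}$ over $U$. So (2) gives $L_n(U)/L_n(U')=e^{o(n)}$ a.s. This is the sense in which such priors must be tail-free.

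The next theorem makes no consistency assumption. Here $D_\alpha$ denotes the Dirichlet measure with parameter $\alpha$ (Ferguson 1973), which we use only to define null sets of truths.

**Theorem 2** *Let $\Pi$ be any prior, and let $\alpha$ be a finite measure with support $\mathbb N$. At $D_\alpha$-almost every $F$, one of the following holds.*

*(i) $\Pi$ is exponentially inconsistent.*

*(ii) $\Pi$ is exponentially consistent, and for each $x$ the a.s. lower and upper limits of $n^{-1}\log\Pi_n(|P\{x\}-F\{x\}|\ge\epsilon)$ are both*

$$-\frac{(1+o(1))\,\epsilon^2}{2F\{x\}(1-F\{x\})}\qquad(\epsilon\to0).\tag{9}$$

**Proof.** By (1), the validity of (9) for all $x$ implies exponential consistency. So fix $x$ and take $H=\{x\}$. The sets of truths in question are Borel, since $F\mapsto F^\infty(E_F)$ is Borel for the sections $E_F$ of a Borel set $E$.

Fix $\eta$, and let $C$ be the set of $a>0$ such that $\Pi$ is not exponentially inconsistent at $F_a$. Under $D_\alpha$, $F\{x\}$ has a density and is independent of $\eta=F(\cdot\mid H^c)$. By Lebesgue's density theorem it suffices to prove (9) at $F_a$ when $a$ is a density point of $C$.

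Let $C_0$ be a countable dense subset of $C$, and fix a $Y$ for which Lemma 1 holds on $C_0$. Within distance $h$ of $a$, the gaps of $C_0$ have length $o(h)$. Repeat the argument for (6) using only points of $C_0$. A step of length $d$ contributes an error $O(d^2)$ to the Riemann sums. Hence, for $b\in C_0$ within $h$ of $a$, the lower and upper limits of the left side of (6) are $\Phi(a)-\Phi(b)+o(h^2)$.

Put $t=\theta^a_x+\epsilon$, and choose $b\in C_0$ with $t<\theta_x^b=t+o(\epsilon)$. Since $b>a$, the density in (5) is eventually decreasing in $\theta_x$. So the upper exponent of $\nu_k^{a'}(\theta_x\ge t)$ is at most

$$(a-b)\log t+\Phi(b)-\Phi(a)+o(\epsilon^2)=-J(\theta^b)+o(\epsilon^2).$$

By (3) and (5), the lower exponent is at least $-J(\theta^b)+o(\epsilon^2)$. The set $\{\theta_x\le\theta_x^a-\epsilon\}$ is treated in the same way. Expanding $J(\theta^b)/(1+a)$ to second order gives (9). ∎

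**Remark 2** Let $\alpha$ be a nonatomic probability on $(0,\infty)$. Consider the equal mixture of $D_\alpha$ and the law of $(\delta_1+P')/2$, where $P'\sim D_{2\alpha}$. For $n$ distinct observations other than 1, the two marginal densities with respect to $\alpha^n$ are $1/n!$ and $1/(n+1)!$. The second component thus has posterior probability $1/(n+2)$. The usual version of the posterior is therefore weakly consistent at every continuous $F$, and exponentially consistent at none.

## 3 A sufficient condition for consistency with censoring

We describe censoring as coarsening at random (Heitjan and Rubin 1991). There is a countable family of sets $A\subset\mathbb N$, with numbers $g(A)\ge0$ such that $\sum_{A\ni x}g(A)=1$ for each $x$. When the lifetime is $x$, the set $A\ni x$ is reported with probability $g(A)$. The reported sets $A_1,A_2,\dots$ are i.i.d. with probabilities $g(A)F(A)$, and the posterior is proportional to $\prod_iP(A_i)\,\Pi(dP)$. Call $A$ *observable* if $g(A)F(A)>0$. A reported singleton is an *exact* observation.

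We use two conditions.

**C 1** *$g(\{x\})>0$ for every $x$ in the support of $F$.*

**C 2** *Some finite subset $T$ of the support of $F$ meets every observable set that has more than one point.*

Condition C2 holds whenever only finitely many such sets are observable. It always holds for left censoring, where these sets are intervals $[1,c]$ and $T$ may consist of the least point of the support.

**Theorem 3** *Let $\Pi$ be everywhere consistent without censoring. Under C1 and C2, the posterior given $A_1,\dots,A_n$ is exponentially consistent at $F$.*

**Proof.** Fix $z$ in the support of $F$, and put $B=\{P:|P\{z\}-F\{z\}|\ge\epsilon\}$. By (1), it is enough to show that $B$ has exponentially small posterior mass. We may assume $z\in T$.

Let $\kappa=\min_{x\in T}F\{x\}$ and $0<\delta<1/2$. Choose a finite $H\supset T$ in the support with $F(H^c)\le\delta\kappa$, and put

$$V=\{P:P\{x\}>(1-\delta)F\{x\}\text{ for all }x\in H\}.$$

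We use a small part of the data to form a new prior, to which Schwartz's argument can be applied.

Suppose $F$ has infinite support. Set aside all exact observations outside $H$, and set aside each exact observation in $H$ independently with probability $\delta$. An observation is then set aside with some probability $\sigma\le2\delta$. Those set aside are i.i.d. from a law $Q\le F/\sigma$, which by C1 has the same support as $F$. Let $\mu_n$ be the posterior given those set aside among the first $n$. Since $I(\theta(Q)\|\theta(F))\le\log(1/\sigma)$, the lower bound in (2), applied at $Q$, gives

$$\liminf n^{-1}\log\mu_n(V)\ge-\sigma\log(1/\sigma)\quad\text{a.s.}\tag{10}$$

If $F$ has finite support, take $H$ to be that support and set nothing aside. Then $\sigma=0$ and $\mu_n=\Pi$. Since $\Pi(V)>0$, (10) holds with right side zero.

Let $g'(A)F(A)$ be the probability that $A$ is reported and not set aside. Let $\mathcal R$ be the family of sets for which this is positive. Then

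$$\sum_{\mathcal R}g'(A)F(A)=1-\sigma,\qquad\sum_{\mathcal R}g'(A)P(A)\le1,\qquad g'(\{z\})\ge g(\{z\})/2.$$

By C2, $F(A)$ is bounded away from zero on $\mathcal R$. Let $nf_n(A)$ count the first $n$ reports that equal $A$ and are not set aside. The strong law and Scheffé's lemma give $\sum_{\mathcal R}|f_n(A)-g'(A)F(A)|\to0$ a.s. The full posterior is proportional to $e^{nR_n(P)}\mu_n(dP)$, where

$$R_n(P)=\sum_{\mathcal R}f_n(A)\log\frac{P(A)}{F(A)}.$$

For $P\in V$ and $A\in\mathcal R$ we have $P(A)\ge(1-\delta)F(A\cap H)\ge(1-\delta)^2F(A)$. So $R_n\ge2\log(1-\delta)$ on $V$. On the other hand, $\log w\le2(\sqrt w-1)$ gives, uniformly over $P\in B$,

$$\begin{aligned}R_n(P)&\le2\sum_{\mathcal R}g'(A)\Big(\sqrt{P(A)F(A)}-F(A)\Big)+o(1)\\&\le\sigma-\sum_{\mathcal R}g'(A)\Big(\sqrt{P(A)}-\sqrt{F(A)}\Big)^2+o(1)\\&\le\sigma-g(\{z\})\epsilon^2/8+o(1).\end{aligned}$$

With (10), the upper exponent of the posterior mass of $B$ is at most

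$$-g(\{z\})\epsilon^2/8+\sigma+\sigma\log(1/\sigma)-2\log(1-\delta).$$

This is negative for small $\delta$. ∎

## 4 A necessary and sufficient condition for right censoring

Let the censoring times $C_i$ be i.i.d. $G$ on $\{0,1,\dots\}\cup\{\infty\}$ and independent of the lifetimes. We observe $X_i$ if $X_i\le C_i$, and the set $(C_i,\infty)$ otherwise. Thus $g(\{x\})=G[x,\infty]$ and $g((c,\infty))=G\{c\}$.

**Theorem 4** *Suppose $G[x,\infty]>0$ for every $x$ in the support of $F$. The following are equivalent.*

*(a) Every prior that is everywhere consistent without censoring is consistent at $(F,G)$ with censoring.*

*(b) Either $F$ has bounded support, or $G$ charges only finitely many finite times.*

*If (b) fails, there is an everywhere consistent prior for which the censored posterior mass of $\{\|P-F\|\ge1/3\}$ has upper limit 1 a.s.*

**Proof.** Under (b) only finitely many sets $(c,\infty)$ are observable, so Theorem 3 gives (a). Suppose (b) fails.

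As in the example of Freedman (1963), our prior has finitely supported components which the data eliminate in turn. The misleading components put mass near $1/2$ on a distant point, called a marker. With complete data such a component can prevail only if its marker is observed and agrees exactly with a certain count in the sample. This is improbable under every distribution. With censored data the marker need not be observed, since a censored lifetime might lie there.

*The stages.* We proceed in stages $l=1,2,\dots$, usually omitting the subscript $l$. Put $m_1=1$. Given $m=m_l$, choose distinct points $u,v>m$ in the support of $F$. Let $\tau$ be the sample size at which the number of exact observations equal to $u$ or $v$ reaches $N$. Let $i_0$ of these equal $u$, and put $j_0=N-i_0$.

Choose $N$, then $M$, then $L\ge\max(u,v)$, so large that the following event $\Omega_l$ has probability at least $1-2^{-l}$ under $(F,G)$:

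- $4^l\le i_0\le N-4^l$;
- one of the first $\tau$ observations is censored at a time at least $m$;
- $\tau\le M$ and $X_1,\dots,X_M\le L$.

The markers of this stage are $L+1,\dots,L+N$. Put $m_{l+1}=L+N$.

Let $D$ be a random distribution on $\{1,\dots,m\}$ having the Dirichlet law with parameters $2^{-x}$. Put $\beta=E\big[(\min_{x\le m}D\{x\}/4)^M\big]>0$. For $0\le i,j\le N$, let $\rho_{ij}$ be the measure on the integers of $(m,L]$ with mass $sR^i$ at $u$, mass $sR^j$ at $v$, and mass $s$ at each other point. Let $r$ be the largest of the total masses $|\rho_{ij}|$. Choose $R>1$ large, and then $s>0$ small, so that

$$r\le\frac1{10\,l},\qquad(N+1)^2\big(NR^{-1/2}+r\big)\le\frac\beta l.\tag{11}$$

The components of the stage are laws of

$$P=(1-|\rho_{ij}|)\,[(1-t)D+t\delta_y]+\rho_{ij}.$$

With $\omega_{ij}=R^{-(i^2+j^2)/2}$, they are of three types.

- **Type 0.** One for each $(i,j)$, with $t=0$ and weight $\omega_{ij}$.
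- **Type 1.** One for each $(i,j)$ and each marker $y$, with $t$ uniform on $(0,1)$ and independent of $D$, and weight $R^{-1/2}\omega_{ij}$.
- **Type 2.** One for each $i$ with $4^l\le i\le N-4^l$, with $j=N-i$, $y=L+i$, $t=1/2$ and weight $\omega_{ij}$.

Let $\Lambda_l$ be their weighted sum, and put $\gamma_l=\beta s^M$. Choose $w_l>0$, and then a probability $\alpha$ with support $\mathbb N$, such that

$$\sum_{l'>l}w_{l'}|\Lambda_{l'}|\le\frac{w_l\gamma_l}{l},\qquad\alpha\{u_l\}\le\frac{w_l\gamma_l}{l}.\tag{12}$$

The prior $\Pi$ is proportional to $D_\alpha+\sum_lw_l\Lambda_l$.

*Inconsistency with censoring.* On $\Omega_l$, consider the first $\tau$ observations. Let $q$ of them be exact and in $(m,L]$, and put $W=s^qR^{(i_0^2+j_0^2)/2}\ge s^M$. For a component of stage $l$ with indices $(i,j)$, these $q$ observations have likelihood $s^qR^{ii_0+jj_0}$. Moreover

$$\omega_{ij}\,s^qR^{ii_0+jj_0}=W\,R^{-[(i-i_0)^2+(j-j_0)^2]/2}\le W.$$

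So weight times marginal likelihood is at most $R^{-1/2}W$ for each component of type 1. It is at most $rW$ for each component of type 0, because of the observation censored at or after $m$.

For the component of type 2 with $i=i_0$, each of the remaining observations has likelihood at least $\min_xD\{x\}/4$. Indeed, every reported set $(c,\infty)$ contains its marker. Weight times marginal likelihood is thus at least $\beta W\ge\gamma_l$.

Earlier stages have likelihood zero, since $u>m$ has been observed. The marginal likelihood of $D_\alpha$ is at most $\alpha\{u\}$. By (11) and (12), the posterior odds against the type 2 components of stage $l$ are therefore at most $3/l$.

These components put mass at least $0.45$ on a single point beyond $m_l$, while $F(m_l,\infty)\to0$. By the Borel–Cantelli lemma, $\Omega_l$ occurs for all large $l$ a.s. So the posterior mass of $\{\|P-F\|\ge1/3\}$ tends to 1 along the sample sizes $\tau_l\to\infty$.

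*Consistency without censoring.* Let complete data come from an arbitrary $F'$. If $F'$ has finite support, consistency follows from (8), because $D_\alpha$ charges every neighbourhood of $F'$. Suppose the support is infinite.

Let $E_l$ be the event that, at some sample size and for some $i$ with $4^l\le i\le N-4^l$,

- $u$ has occurred exactly $i$ times and $v$ exactly $N-i$ times, and
- $L+i$ has occurred and no other marker of stage $l$ has.

On $E_l$, the first marker of the stage to appear determines how many of the first $N$ values in $\{u,v\}$ equal $u$. But that marker is independent of the sequence of values in $\{u,v\}$. Hence, by Stirling's formula,

$$\Pr(E_l)\le\max_i\sup_p\binom Nip^i(1-p)^{N-i}\le\max_i\Big(\frac{N}{2\pi i(N-i)}\Big)^{1/2}\le2^{-l}.$$

So a.s. only finitely many $E_l$ occur.

Call a component *alive* if its marginal likelihood is positive. Each stage has bounded support, so the least stage with a living component tends to infinity with $n$. For large $n$, then, $E_l$ fails at every such stage. Also the fraction of the sample above $m_l$ tends to zero, uniformly over these stages.

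For a living component, let $h$ be the number of observations in $[1,m]$. Let $d$ be the number at its marker, with $d=0$ for type 0, and let $a,b$ be the numbers at $u,v$. Apart from a factor common to the stage, its marginal likelihood is

$$(1-|\rho_{ij}|)^{h+d}\;E[(1-t)^ht^d]\;R^{ia+jb}.\tag{13}$$

Given the component, the posterior of $D$ is Dirichlet with the counts added to its parameters. For type 1, the posterior of $t$ is Beta$(d+1,h+1)$. Since $h/n\to1$ and $r\to0$, the posterior expectation of $|P\{x\}-F'\{x\}|$ tends to zero for each $x$, uniformly over living components of types 0 and 1. The same holds for $D_\alpha$. By (1), it remains to show that the total posterior mass of type 2 tends to zero.

Take a living component of type 2, and put $k=h+d$. For large $n$ we have $k\ge n/2$ and $d\le k/10$. If $d=0$, its posterior odds against the type 0 component with the same indices are $2^{-k}$.

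If $d>0$, its marker is the only marker of the stage to have occurred. Since $E_l$ fails, $(a,b)\ne(i,j)$. Move one of $i,j$ a step towards the corresponding count. The indices stay in $\{0,\dots,N\}$, and $\omega_{ij}R^{ia+jb}$ is multiplied by at least $R^{1/2}$. Compare with the type 1 component having the new indices and the same marker. By (13) and $r\le1/10$, the posterior odds are at most

$$\Big(\frac{10}9\Big)^k2^{-k}(k+1)\binom kd\le(k+1)\Big(\frac56\Big)^k,$$

since $\binom kd\le(3/2)^k$ for $d\le k/10$.

Distinct components of type 2 have been compared with distinct components. Their total posterior mass is therefore at most $\sup_{k\ge n/2}(k+1)(5/6)^k$, which tends to zero. Hence $\Pi$ is everywhere consistent. ∎

**Remark 3** By Theorem 1, the prior just constructed is exponentially consistent at every distribution when the data are complete, and it satisfies (2). So even these properties give no protection against unbounded right censoring.
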